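# A Critical Threshold Characterizes Self-Centering of Exact-Regret Conformal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating the regret of a predict-then-optimize decision produces an uncertainty set over which one may reoptimize. Zhao, Jiang and Qi recently proved that this set is *self-centering*: minimax regret returns the original decision. Their theorem requires an unrestricted parameter space and one of two regularity conditions. We give a necessary and sufficient condition. For every closed convex problem with linear objective uncertainty, and every parameter domain that is star-shaped about the prediction, the nominal decision is minimax exactly up to an explicit critical threshold. We also characterize the objectives, and the possibly nonconvex closed domains, for which self-centering never fails. We then ask whether bounded support removes the phenomenon. For any convex problem in the $d$-dimensional unit cube with independent errors of bounded range and density, self-centering survives even exact knowledge of the support box, provided the predictor is unbiased and the mean regret is much larger than $d^{3/4}$. A family of linear programs shows that the exponent $3/4$ is optimal.

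## 1 Introduction

A forecast is often passed to an optimization model as though it were exact. The resulting nominal decision $\widehat x$ is then judged by its regret once the true parameter is observed (Elmachtoub & Grigas, 2022). Split conformal prediction turns held-out regrets into a threshold $\eta$ that bounds future regret with prescribed probability. The parameters under which $\widehat x$ has regret at most $\eta$ form a valid uncertainty set, and one may hope that another decision has smaller worst-case regret over it.

Two recent results limit this hope. For a linear program solved at a vertex, every alternative has infinite worst-case regret (Zhao et al., 2026a, Proposition 1). More generally, Zhao et al. (2026b, Theorem 1) show that $\widehat x$ is the unique minimax decision, with value $\eta$, in two cases:

- **(i)** The optimal-value function is differentiable at the prediction. The regret set is compact, has the prediction in its interior, and has a neighborhood on which that function is finite and continuous.
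- **(ii)** The objective is linear and the feasible set is compact and convex.

Neither case covers a quadratic program whose nominal solution lies on the relative boundary of its feasible set. Both also let the parameter range over the whole space. Prices, demands and probabilities usually have known bounds, and Zhao et al. (2026a) observe that a compact support restores finite worst-case regret. Whether it also restores refinement is not settled by either result.

We determine exactly when self-centering occurs. The paper makes three contributions.

1. **An exact threshold.** On any star-shaped domain, with no smoothness or compactness assumption, $\widehat x$ is minimax at an attainable regret level $\eta$ if and only if $\eta\le\tau$, for an explicit $\tau$ (Theorem 1). Above $\tau$ we bound the gain from reoptimization sharply (Proposition 2).
2. **Self-centering at all thresholds.** We compute the worst-case regret of every decision under a condition that contains both (i) and (ii) (Theorem 2). We then characterize the objectives (Theorem 3) and the closed domains (Theorem 4) that are always self-centering.
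3. **Persistence under exact support.** In dimension $d$, intersecting the regret set with the true support box leaves the decision unchanged with high probability once mean regret is much larger than $d^{3/4}$ (Theorem 5). This exponent cannot be lowered (Theorem 6).

**Related work.** Conformal uncertainty sets for robust optimization were developed by Johnstone & Cox (2021) and Sun et al. (2023). Kiyani et al. (2025) and Wang & Dobriban (2026) study how to act on a prediction set. The closest work is Zhao et al. (2026a,b). We adopt their model, and their device of testing a competitor at a parameter where nominal regret equals $\eta$. Their optimality condition through active worst-case scenarios extends the theory of Bregman Chebyshev centers (Bauschke et al., 2010).

Chassein & Goerigk (2016) ask how large an interval uncertainty set can be while a nominal solution stays regret-optimal. Fiechtner & Blanchet (2025) identify cases in which Wasserstein regret minimization returns the empirical solution. The reflection argument in our Proposition 2 adapts the midpoint and symmetry-point bounds of Kasperski & Zieliński (2006) and Conde (2012).

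Three ideas come from other fields. Sliding scenarios toward the prediction until their values agree, and the quasiconcave envelope that results, parallel the securability theorem of Lipnowski & Ravid (2020) for cheap talk. The condition in Theorem 4 is a variant of the convex hull property of Osserman (1971). The proof of Theorem 5 uses the queueing recursion of Lindley (1952).

## 2 From Regularity Conditions to a Critical Threshold

### 2.1 Problem Setup and Preliminaries

Fix a context. The decision maker maximizes $\langle\theta,x\rangle-\Psi(x)$ over $\mathbb R^d$, where $d\ge1$ and the proper closed convex function $\Psi$ includes the constraints. With $A=\Psi^*$, the regret of $x\in\operatorname{dom}\Psi$ is the Fenchel–Young gap
$$L(\theta;x)=A(\theta)+\Psi(x)-\langle\theta,x\rangle .$$
The nominal decision $\widehat x$ is any optimizer under the prediction $\widehat\theta$, so $\widehat\theta\in\partial\Psi(\widehat x)$. Write
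$$f(\theta)=L(\theta;\widehat x),\qquad g_x(\theta)=\Psi(x)-\Psi(\widehat x)-\langle\theta,x-\widehat x\rangle,\qquad L(\theta;x)=f(\theta)+g_x(\theta).\tag{1}$$
The nominal regret $f$ is closed, convex and nonnegative, and it vanishes exactly on $\partial\Psi(\widehat x)$. The affine function $g_x$ measures how much worse $x$ is than $\widehat x$. It is nonnegative on $\partial\Psi(\widehat x)$, and in particular at $\widehat\theta$.

**Regret sets.** Let $\Theta\ni\widehat\theta$ be the parameter domain. Put $D=\Theta\cap\operatorname{dom}A$ and $M=\sup_D f\in[0,\infty]$, and define
$$B_\eta=\{\theta\in\Theta:f(\theta)\le\eta\},\qquad \rho_\eta(x)=\sup_{\theta\in B_\eta}L(\theta;x),\qquad R(\eta)=\inf_{x\in\operatorname{dom}\Psi}\rho_\eta(x).$$
Thresholds $\eta$ are always finite. Since $B_\eta=D$ for $\eta\ge M$, it suffices to study $\eta\le M$. We call $\Theta$ *star-shaped* if it contains the segment from $\widehat\theta$ to each of its points. Every convex domain qualifies.

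**Split conformal calibration.** Given $n$ calibration regrets and a miscoverage level $\alpha$, let $\eta_\alpha$ be the $k$th smallest, where $k=\lceil(n+1)(1-\alpha)\rceil$ and we assume $k\le n$. Under exchangeability, $B_{\eta_\alpha}$ has marginal coverage at least $1-\alpha$ (Angelopoulos & Bates, 2023).

### 2.2 Self-Centering Holds Exactly up to a Threshold

Let $\mathcal C=\{x\in\operatorname{dom}\Psi\setminus\{\widehat x\}:\rho_1(x)<\infty\}$ be the set of competitors with finite worst-case regret. For bounded $\Theta$ it contains every alternative decision. For $\varepsilon\ge0$, let
$$h_x(\varepsilon)=\sup\{f(\theta):\theta\in D,\ g_x(\theta)>-\varepsilon\},\qquad \sup\varnothing:=0 .$$
This is the largest nominal regret among scenarios in which switching to $x$ saves less than $\varepsilon$. Define
$$\tau=\inf_{x\in\mathcal C,\ \varepsilon>0}h_x(\varepsilon),\qquad \tau_0=\inf_{x\in\mathcal C}h_x(0),\tag{2}$$
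with $\tau=\tau_0=M$ if $\mathcal C$ is empty. Then $\tau_0\le\tau\le M$, and neither number depends on $\eta$.

**Theorem 1 (Critical threshold).** *Let $\Theta$ be star-shaped and $0<\eta\le M$. Then $\rho_\eta(\widehat x)=\eta$, and:*

*(a) The nominal decision minimizes $\rho_\eta$ if and only if $\eta\le\tau$.*

*(b) If $\eta<\tau_0$, it is the only minimizer. If $\eta>\tau_0$, some $x\ne\widehat x$ has $\rho_\eta(x)\le\eta$.*

Raising the coverage level can therefore switch refinement on, but never off again. At the single value $\eta=\tau_0$ uniqueness can hold or fail, and Section 4 shows both cases. The next result describes $\tau$ without reference to competitors.

**Proposition 1 (Finite certificates).** *Let $\Theta$ be star-shaped. If the convex hull of $\theta^1,\dots,\theta^J\in D$ meets $\partial\Psi(\widehat x)$, then $\tau\ge\min_j f(\theta^j)$. If $\Theta$ is compact and $A$ is finite and continuous on it, then*
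$$\tau=\max\Big\{\min_{j\le d+1}f(\theta^j):\ \theta^j\in\Theta,\ \operatorname{conv}\{\theta^1,\dots,\theta^{d+1}\}\cap\partial\Psi(\widehat x)\ne\varnothing\Big\}.\tag{3}$$
*If in addition $\Theta$ is convex and $\widehat\theta\in\operatorname{int}\Theta$, then $\tau_0=\tau$.*

Formula (3) is the maximum over $\partial\Psi(\widehat x)$ of the quasiconcave envelope of $f$ restricted to $\Theta$. In particular, two scenarios on opposite sides of the prediction, each with nominal regret at least $\eta$, rule out refinement.

Theorem 1 also applies to other scores. If $U$ is any star-shaped uncertainty set with $0<\sup_Uf<\infty$, take $\Theta=U$. Then $\widehat x$ is minimax over $U$ exactly when $\tau=M$. This covers residual balls and, when $A$ is finite, the reflected sets of Zhao et al. (2026b); see Appendix A.1.

### 2.3 When Is the Threshold Infinite?

In this subsection we assume that $\operatorname{dom}\Psi$ has nonempty interior. This is the effective-space convention of Zhao et al. (2026b): restrict decisions to their affine hull and project the parameters accordingly.

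For convex $\Theta$, define the regret at the extreme points of the domain by
$$e=\inf_{p\in\operatorname{ext}(\operatorname{cl}D)}\ \lim_{r\downarrow0}\ \sup\{f(\theta):\theta\in D,\ \|\theta-p\|<r\},\qquad\inf\varnothing:=\infty .$$
When $A$ is finite and $\Theta$ is a polytope, $e$ is the smallest nominal regret at a vertex of $\Theta$.

**Theorem 2 (Exact worst-case regret).** *Let $\Theta$ be convex and $0<\eta<e$. For every $x\in\operatorname{dom}\Psi$,*
$$\rho_\eta(x)=\eta+L(\widehat\theta;x)+\sup_{\theta\in B_\eta}\langle\theta-\widehat\theta,\widehat x-x\rangle.\tag{4}$$
*Hence $\widehat x$ is minimax with value $\eta$. If $\widehat\theta\in\operatorname{int}D$, there is $r>0$ with $\rho_\eta(x)\ge\eta+r\|x-\widehat x\|_2$ for all $x$, so $\widehat x$ is the only minimizer.*

The regret set may thus be unbounded, or may cut through every facet of a support box. Self-centering cannot fail before the set reaches an extreme point.

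**Corollary 1 (Unrestricted parameters).** *Let $\Theta=\mathbb R^d$ and let $\operatorname{dom}A$ be open, as holds whenever $\Psi$ has bounded domain or is strongly convex. For every $\eta>0$, $\widehat x$ is the unique minimax decision, and*
$$\rho_\eta(x)=\eta+\Psi(x)-\Psi(\widehat x)+\inf_{t>0}\frac{\Psi(\widehat x+t(\widehat x-x))-\Psi(\widehat x)+\eta}{t}.\tag{5}$$

Case (ii) of the introduction is a special case of Corollary 1. At a vertex, (5) also gives the infinite regret found by Zhao et al. (2026a). Case (i) implies $\eta<e$ and so follows from Theorem 2 (Appendix A.2). The next theorem shows that extreme points are the only obstruction.

**Theorem 3 (Objectives that always self-center).** *Let $\Theta=\mathbb R^d$ and suppose $\Psi$ is not an affine function on $\mathbb R^d$. The following are equivalent.*

*(a) For every pair with $\widehat\theta\in\partial\Psi(\widehat x)$ and every $\eta>0$, $\widehat x$ minimizes $\rho_\eta$.*

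*(b) $A$ is unbounded above on $N\cap\operatorname{dom}A$ for every neighborhood $N$ of every extreme point of $\operatorname{cl}\operatorname{dom}A$.*

We can also fix the domain and vary the objective. Here the domain need not be star-shaped, which allows the parameter to be a nonlinear function of the underlying uncertainty. Call $p\in\Theta$ a *peak* if some linear functional has a strict local maximum over $\Theta$ at $p$. Isolated points count as peaks.

**Theorem 4 (Domains that always self-center).** *For a nonempty closed set $\Theta\subseteq\mathbb R^d$, the following are equivalent.*

*(a) $\Theta$ has no peak.*

*(b) For every $\Psi$ with finite conjugate, every $\widehat\theta\in\Theta$, every nominal optimizer and every $\eta>0$, we have $R(\eta)=\rho_\eta(\widehat x)=\eta$.*

*(c) Statement (b) holds for the single objective $\Psi=\frac12\|\cdot\|_2^2$.*

A closed union of lines has no peak. Restricting the effective parameter to be sparse or of low rank therefore cannot make reoptimization useful when $A$ is finite.

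## 3 Robust Refinement under Bounded Support

A compact domain always has peaks, so it can permit refinement. We first bound the possible gain, and then ask whether calibrated thresholds are large enough to realize any of it.

### 3.1 The Value of Reoptimization above the Threshold

**Proposition 2 (Sharp bound on the gain).** *Let $\Theta$ be star-shaped, and let $s\ge1$ satisfy $\widehat\theta-(\theta-\widehat\theta)/s\in D$ for all $\theta\in D$. For $\tau<\eta\le M$,*
$$\max\Big\{\tau,\frac{\eta}{1+s}\Big\}\le R(\eta)<\eta .\tag{6}$$
*For all prescribed values $0<\tau<\eta$ and $s\ge1$, a two-dimensional linear program attains the lower bound.*

The hypothesis concerns only the domain. If $D$ is symmetric about the prediction, reoptimization can at most halve the certificate, however asymmetric $B_\eta$ may be.

### 3.2 Does Knowing the Support Help?

Suppose $\operatorname{dom}\Psi\subseteq[0,1]^d$, with no further structure, and let
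$$\Theta=\widehat\theta+\prod_{i=1}^d[-a_i,b_i],\qquad a_i,b_i>0,\quad a_i+b_i\le1 .$$
Let the random parameter $\theta\in\Theta$ have independent coordinates with densities at most $\kappa$. The box may be its exact support. Write $\mu=\mathbb Ef(\theta)$ for the mean nominal regret and $\beta=\|\mathbb E\theta-\widehat\theta\|_1$ for the prediction bias.

**Theorem 5 (Self-centering under exact support).** *Under these assumptions,*
$$\tau_0=\tau\ \ge\ \mu+\Gamma,\qquad\text{where }\ \Gamma:=\frac{\mu^2}{4\kappa d}-\frac32\big(\sqrt d+\beta\big).\tag{7}$$
*Consequently, $\mathbb P\{f(\theta)\ge\tau\}\le\exp(-2\Gamma_+^2/d)$.*

**Corollary 2 (Finite-sample self-centering).** *Suppose each calibration regret has the law of $f(\theta)$. With probability at least $1-(2/\alpha)\exp(-2\Gamma_+^2/d)$, the nominal decision minimizes worst-case regret over $B_{\eta_\alpha}$, and it does so uniquely if $\eta_\alpha>0$.*

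For fixed $\kappa$ and $\alpha$, and $\beta=O(\sqrt d)$, the failure probability is $\exp(-\Omega(\mu^4/d^3))$ once $\mu/d^{3/4}$ is large. It is exponentially small in $d$ when regret grows in proportion to the problem size. The conclusion also applies to $0$–$1$ linear programs, since a feasible point that is uniquely minimax over the convex hull remains so among the integer points.

Both the exponent $3/4$ and the form of the tail bound are optimal. Let $\Phi$ be the standard normal distribution function.

**Theorem 6 (Optimality of the exponent).** *For every $a>0$ there are linear programs in $[0,1]^d$, indexed by even $d$, with unique nominal optimizers and errors uniform on $[-\frac12,\frac12]^d$, such that*
$$\frac{\mu}{d^{3/4}}\to a,\qquad\liminf_{d\to\infty}\mathbb P\{f(\theta)>\tau\}\ge1-\Phi\big(8\sqrt6\,a^2\big),\tag{8}$$
*where $\Theta$ is the exact support. In particular, for every $\alpha<1/2$ there is $a>0$ such that, for all large $d$, reoptimization strictly improves the certificate at the population $(1-\alpha)$-quantile of regret.*

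## 4 Worked Examples

**Constrained portfolio optimization.** Let $\Psi(x)=\frac12x^\top Hx+I_{\mathcal X}(x)$, with $H\succ0$ and $\mathcal X$ a capped simplex, as in Zhao et al. (2026b). If $\widehat x$ lies on the relative boundary of $\mathcal X$, the full regret set contains a ray in effective coordinates. Neither (i) nor (ii) applies. Corollary 1 shows that $\widehat x$ is uniquely minimax at every positive threshold. By (5), a competitor has finite worst-case regret exactly when it keeps every constraint that is active at $\widehat x$ active.

**Probability forecasting.** Let $\Psi(x)=\log(1+\exp x)$ and $\widehat\theta\in(0,1)$. Then $\operatorname{dom}A=[0,1]$, and $f(\theta)$ is the relative entropy of $\mathrm{Bernoulli}(\theta)$ with respect to $\mathrm{Bernoulli}(\widehat\theta)$. Formula (3) gives
$$\tau_0=\tau=\min\{-\log\widehat\theta,\ -\log(1-\widehat\theta)\},$$
while $M$ is the larger of these two numbers. If $\widehat\theta\ne\frac12$, exact-regret calibration moves the decision at every $\eta>\tau$, even with no support restriction. At $\eta=\tau$ the minimizer is unique by strict convexity.

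**Budget allocation.** Let $d$ be divisible by four. Take $\mathcal X=\{x\in[0,1]^d:\sum_ix_i=d/2\}$, $\Psi=I_{\mathcal X}$, $\widehat\theta=0$ and $\Theta=[-1,1]^d$. Let $\widehat x$ select the first half of the items, so that $M=d$.

The uniform allocation has regret at most $d/2$ on all of $\Theta$, so $\tau\le d/2$. A sign vector that sums to zero on each half has nominal regret $d/2$, as does its negative. Proposition 1 therefore gives
$$\tau_0=\tau=d/2,\qquad R(\eta)=\min\{\eta,d/2\}.$$
At $\eta=\tau$ both allocations are optimal. For $d=4$ and uniform errors, $f>2$ is equivalent to $\theta_3+\theta_4-\theta_1-\theta_2>2$, which has probability $1/24$. Population calibration thus permits a strict improvement only at coverage above $23/24$.

## 5 Conclusion and Discussion

On star-shaped domains, a single number determines whether exact-regret calibration permits refinement. On convex domains that number is at least the smallest regret near an extreme point. For box-supported problems with small bias and mean regret well above $d^{3/4}$, it exceeds the calibrated threshold with high probability. In that regime support information alone does not enable refinement, which strengthens the case for changing the score as Zhao et al. (2026a,b) propose.

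We do not claim that $\tau$ can be computed efficiently in general. Theorem 5 concerns a fixed context and independent coordinates, and its extension to dependent errors remains open.

## A Proofs and Complementary Analysis

We use three facts from Rockafellar (1970) and two elementary observations.

- **(F1)** A closed proper convex function is continuous on every closed segment in its domain (Theorem 10.2).
- **(F2)** A nonempty closed convex set containing no line is the convex hull of its extreme points and extreme directions (Theorem 18.5). An affine function bounded above on such a set therefore has the same supremum over its extreme points.
- **(F3)** The exposed points of a closed convex set are dense in its extreme points (Straszewicz; Theorem 18.6).
- **(F4)** If $v$ exposes a point $p$ of a closed convex set $K$, the caps $\{\theta\in K:\langle p-\theta,v\rangle\le\gamma\}$ shrink to $p$ as $\gamma\downarrow0$. Otherwise, by convexity, every cap would meet a fixed sphere about $p$, and compactness would give a second maximizer of $\langle\cdot,v\rangle$.
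- **(F5)** If $\operatorname{dom}\Psi$ has nonempty interior, the closed convex set $\{f\le\eta\}$ contains no line. Indeed $f\ge-g_y$, so the direction of such a line would be orthogonal to $y-\widehat x$ for every $y\in\operatorname{dom}\Psi$.

Throughout, $G_\eta(x)=\sup_{B_\eta}g_x$. By (1),
$$0\le G_\eta(x)\le\rho_\eta(x)\le\eta+G_\eta(x).\tag{9}$$

### A.1 The Critical Threshold

**Proof of Theorem 1.** The set $D$ is star-shaped. By (F1), $f$ takes every value in $[0,M)$ on $D$, so $\rho_\eta(\widehat x)=\eta$.

Let $0<a<b$ and $\theta\in B_b$. The point $\theta'=\widehat\theta+(a/b)(\theta-\widehat\theta)$ lies in $B_a$ by convexity of $f$. Also $g_x(\theta')\ge(a/b)g_x(\theta)$, because $g_x(\widehat\theta)\ge0$. Hence $G_a\le G_b\le(b/a)G_a$. By (9), finiteness of $\rho_\eta(x)$ does not depend on $\eta>0$, so only competitors in $\mathcal C$ matter.

*Below the thresholds.* Suppose $x\in\mathcal C$, $\varepsilon\ge0$ and $h_x(\varepsilon)>\eta$. Choose $\theta\in D$ with $f(\theta)>\eta$ and $g_x(\theta)>-\varepsilon$. By (F1) there is $s\in(0,1)$ such that $\theta'=\widehat\theta+s(\theta-\widehat\theta)$ has $f(\theta')=\eta$. Since $g_x(\theta')\ge sg_x(\theta)>-\varepsilon$,
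$$\rho_\eta(x)>\eta-\varepsilon .$$
If $\eta<\tau_0$, this holds with $\varepsilon=0$ for every $x\in\mathcal C$, which proves uniqueness. If $\eta<\tau$, it holds for every $\varepsilon>0$, so $R(\eta)=\eta$. Since $R$ is nondecreasing and $R(\eta)\le\eta$, the equality extends to $\eta=\tau$.

*Above the thresholds.* Suppose $x\in\mathcal C$, $\varepsilon\ge0$ and $h_x(\varepsilon)<\eta$. For $t\in(0,1]$ put $x_t=\widehat x+t(x-\widehat x)$. Convexity of $\Psi$ gives $g_{x_t}\le tg_x$. Splitting $B_\eta$ according to whether $g_x>-\varepsilon$ yields
$$\rho_\eta(x_t)\le\max\{h_x(\varepsilon)+tG_\eta(x),\ \eta-t\varepsilon\}.$$
The first entry is below $\eta$ for small $t$. If $\tau<\eta\le M$, then $\mathcal C$ is nonempty and (2) supplies such a pair with $\varepsilon>0$, so $\rho_\eta(x_t)<\eta$. If $\tau_0<\eta\le M$, it supplies one with $\varepsilon=0$, so $\rho_\eta(x_t)\le\eta$. □

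**Proof of Proposition 1.** Each $g_x$ is affine and nonnegative on $\partial\Psi(\widehat x)$, so $g_x(\theta^j)\ge0$ for some $j$. Hence $h_x(\varepsilon)\ge\min_jf(\theta^j)$ for all $\varepsilon>0$. The same lower bound holds for $M$, and the first claim follows.

It remains to attain (3). If $\tau=0$, take every $\theta^j=\widehat\theta$. Otherwise $0<\tau\le M<\infty$, and Theorem 1 shows that $\widehat x$ minimizes
$$\rho_\tau(x)=\Psi(x)+\max_{\theta\in B_\tau}\{A(\theta)-\langle\theta,x\rangle\}.$$
We argue as in Zhao et al. (2026b, Theorem 4). The maximum is over a compact set, so it is a finite convex function of $x$. Its subdifferential at $\widehat x$ is $-\operatorname{conv}T$, where $T=\{\theta\in\Theta:f(\theta)=\tau\}$. The sum rule gives $\partial\Psi(\widehat x)\cap\operatorname{conv}T\ne\varnothing$, and Carathéodory's theorem reduces $T$ to $d+1$ points.

Finally, let $\Theta$ be convex with $\widehat\theta$ in its interior, and let $x\ne\widehat x$. Then $g_x$ is nonconstant, hence positive somewhere in $\Theta$. By convexity, $\Theta\cap\{g_x\ge0\}$ is the closure of $\Theta\cap\{g_x>0\}$. Compactness and continuity give
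$$\inf_{\varepsilon>0}h_x(\varepsilon)=\max\{f(\theta):\theta\in\Theta,\ g_x(\theta)\ge0\}=h_x(0).\qquad\square$$

**Reflected sets are star-shaped.** Let $A$ be finite, so that a hindsight optimizer $x_\theta$ always exists, and take $x_{\widehat\theta}=\widehat x$. For $\lambda>1$, Zhao et al. (2026b, Theorem 2) show that their reflected score equals
$$f(\theta)+\lambda L(\widehat\theta;x_\theta)+(\lambda-1)f\Big(\widehat\theta-\frac{\theta-\widehat\theta}{\lambda-1}\Big).$$
Along a ray $\theta=\widehat\theta+tu$, both $f$ terms are nondecreasing, since $f$ is convex and minimal at $\widehat\theta$. For $t>0$ the optimizer $x_\theta$ maximizes $\langle u,x\rangle-L(\widehat\theta;x)/t$. Write $\Delta_t=L(\widehat\theta;x_\theta)$. Adding the optimality inequalities at $t<t'$ gives $(1/t-1/t')(\Delta_{t'}-\Delta_t)\ge0$. The score is therefore nondecreasing on rays from $\widehat\theta$.

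### A.2 Self-Centering at All Thresholds

**Proof of Theorem 2.** Identity (4) states that $\rho_\eta(x)=\eta+G_\eta(x)$. By (9), we may assume $G_\eta(x)<\infty$ and need only the lower bound. Fix $c<G_\eta(x)$. The convex set $H=\{\theta\in D:g_x(\theta)>c\}$ meets $B_\eta$.

Suppose $H\subseteq B_\eta$. Then $\operatorname{cl}H$ contains no line by (F5), and $g_x$ is bounded above on it. By (F2) it has an extreme point $p$ with $g_x(p)>c$. The convex sets $\operatorname{cl}H$ and $\operatorname{cl}D$ agree within the open set $\{g_x>c\}$, so $p$ is also extreme in $\operatorname{cl}D$. All points of $D$ near $p$ lie in $H$ and so satisfy $f\le\eta$. This contradicts $\eta<e$.

Thus $H$ contains a point with $f\le\eta$ and a point with $f>\eta$. By (F1) it contains a point with $f=\eta$, where $L(\cdot\,;x)>\eta+c$. Letting $c\uparrow G_\eta(x)$ proves (4).

If $\widehat\theta\in\operatorname{int}D$, then $f$ is continuous at $\widehat\theta$, so $B_\eta$ contains a ball of some radius $r>0$ about $\widehat\theta$. The last term of (4) is then at least $r\|x-\widehat x\|_2$. □

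**Proof of Corollary 1.** An extreme point of $\operatorname{cl}\operatorname{dom}A$ cannot lie in the open set $\operatorname{dom}A$. By lower semicontinuity, $f$ tends to infinity there. Hence $e=\infty$, and Theorem 2 applies with $\widehat\theta\in\operatorname{int}D$.

The set $B_\eta$ is the $\eta$-subdifferential of $\Psi$ at $\widehat x$. For closed proper convex $\Psi$ and $\eta>0$, its support function at $u$ is $\inf_{t>0}[\Psi(\widehat x+tu)-\Psi(\widehat x)+\eta]/t$ (Hiriart-Urruty & Lemaréchal, 1993, Theorem XI.2.1.1). Taking $u=\widehat x-x$ in $\rho_\eta=\eta+G_\eta$ gives (5). □

**Recovering case (i).** Here $\Theta=\mathbb R^d$, and $B_\eta$ is a compact subset of $\operatorname{int}\operatorname{dom}A$. A closed convex function with one nonempty compact sublevel set has all sublevel sets compact. The infimum of $f$ over the boundary of $\operatorname{dom}A$ is therefore infinite or attained, and in both cases it exceeds $\eta$. Every extreme point of $\operatorname{cl}\operatorname{dom}A$ lies on that boundary, so lower semicontinuity gives $e>\eta$.

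**Proof of Theorem 3.** Since $f-A$ is affine on $\operatorname{dom}A$, (b) gives $e=\infty$ for every nominal pair. Theorem 2 then gives (a).

Suppose (b) fails. Translating decisions changes $A$ by a linear function, so we may assume $0\in\operatorname{int}\operatorname{dom}\Psi$. By (F3), $K=\operatorname{cl}\operatorname{dom}A$ has an exposed point $p$ with a neighborhood $N$ such that $A\le b<\infty$ on $N\cap\operatorname{dom}A$. Let $v$ expose $p$, and put $\ell(\theta)=\langle p-\theta,v\rangle$, which is nonnegative on $K$. Since $\Psi$ is not affine, $\operatorname{dom}A$ contains a point $\theta^\circ\ne p$, and $\ell(\theta^\circ)>0$.

For $s\ge0$ and any $y$, the identity $\Psi=A^*$ gives $\Psi(y+sv)\le\Psi(y)+s\langle p,v\rangle$. Hence $sv\in\operatorname{int}\operatorname{dom}\Psi$, and $\widehat x=sv$ is optimal for some prediction. Define
$$\varphi(s)=\Psi(sv)-s\langle p,v\rangle=\sup_{\theta\in\operatorname{dom}A}\{-A(\theta)-s\ell(\theta)\}.$$
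Letting $\theta\to p$ within $\operatorname{dom}A$ shows that $\varphi(s)\ge-b$. For this nominal decision and the competitor $x=0$,
$$f(\theta)=A(\theta)+\varphi(s)+s\ell(\theta),\qquad g_0(\theta)=\Psi(0)-\varphi(s)-s\ell(\theta).$$
The function $g_0$ is bounded above on $\operatorname{dom}A$, so $0\in\mathcal C$ for $s>0$.

If $\theta\in\operatorname{dom}A$ and $g_0(\theta)>-1$, then $\ell(\theta)<(\Psi(0)+b+1)/s$. For large $s$, (F4) places all such $\theta$ in $N$, where
$$f(\theta)=A(\theta)+\Psi(0)-g_0(\theta)<b+\Psi(0)+1 .$$
Thus $\tau\le b+\Psi(0)+1$ for all large $s$, whereas $M\ge A(\theta^\circ)-b+s\ell(\theta^\circ)\to\infty$. Eventually $\tau<M$, and Theorem 1 shows that (a) fails at any $\eta\in(\tau,M)$. □

**Proof of Theorem 4.** Assume (a). The function $f$ is finite and hence continuous, so $B_\eta$ is closed. By (F5), $K=\operatorname{cl}\operatorname{conv}B_\eta$ contains no line. Fix $x$ with $G_\eta(x)<\infty$, and let $c<G_\eta(x)$. By (F2) and (F3), $K$ has an exposed point $p$ with $g_x(p)>c$.

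The exposing functional has the same supremum over $B_\eta$ as over $K$. Every cap of positive height at $p$ therefore meets $B_\eta$, and (F4) gives $p\in B_\eta$. If $f(p)<\eta$, then $\Theta$ and $B_\eta$ agree near $p$, which makes $p$ a peak. Hence $f(p)=\eta$ and $\rho_\eta(x)>\eta+c$. Together with (9), this gives $\rho_\eta(x)=\eta+G_\eta(x)$ for every $x$, which proves (b).

Statement (b) includes (c). To see that (c) implies (a), let $p$ be a peak. Choose $v$ and $r>0$ such that $\langle\theta-p,v\rangle<0$ whenever $\theta\in\Theta$ and $0<\|\theta-p\|_2\le r$. By compactness, there is $c>0$ with $\langle\theta-p,v\rangle\le-c$ whenever $\theta\in\Theta$ and $r/2\le\|\theta-p\|_2\le r$.

Take $\widehat\theta=\widehat x=p$ and $\eta=r^2/2$. Since $L(\theta;x)=\frac12\|\theta-x\|_2^2$, for small $t>0$ we have
$$2\rho_\eta(p-tv)\le\max\{r^2/4,\ r^2-2tc\}+t^2\|v\|_2^2<r^2 .$$
Thus $R(\eta)<\eta$, and (c) fails. □

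### A.3 The Value of Reoptimization

**Proof of Proposition 2.** Theorem 1 and monotonicity of $R$ give $\tau\le R(\eta)<\eta$. For $\tau<\eta'<\eta$, choose $\theta\in D$ with $f(\theta)=\eta'$, and put $\theta'=\widehat\theta-(\theta-\widehat\theta)/s$. Then $\widehat\theta=(\theta+s\theta')/(1+s)$, so Proposition 1 forces $f(\theta')\le\tau$. Both points therefore lie in $B_\eta$, and
$$\rho_\eta(x)\ge\frac{L(\theta;x)+sL(\theta';x)}{1+s}\ge\frac{\eta'}{1+s}+g_x(\widehat\theta)\ge\frac{\eta'}{1+s}.$$
Letting $\eta'\uparrow\eta$ proves (6).

For sharpness, fix $0<t<\eta$ and take $\widehat\theta=\widehat x=0$, $\Psi=I_{\mathcal X}$, with
$$\mathcal X=\operatorname{conv}\{(\eta,0),(0,\pm t)\},\qquad\Theta=\operatorname{conv}\{(1,0),(-1/s,0),(0,\pm1)\}.$$
Then $-\Theta/s\subseteq\Theta$, $f(\theta)=\max\{\eta\theta_1,t|\theta_2|\}$ and $M=\eta$. The scenarios $(0,\pm1)$ show that $\tau\ge t$.

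Let $x=(a,0)$ with $a=\eta s/(1+s)$. Then $h_x(\varepsilon)\le\max\{\eta\varepsilon/a,t\}$, so $\tau=t$. Evaluating the convex function $L(\cdot\,;x)$ at the vertices of $\Theta$ gives $\rho_\eta(x)=\max\{\eta-a,a/s,t\}=\max\{\tau,\eta/(1+s)\}$. □

### A.4 Exact Support in High Dimension

**Proof of Theorem 5.** The domain of $\Psi$ is bounded, so $A$ is finite and Proposition 1 gives $\tau_0=\tau$. We may assume that $\mathcal C$ is nonempty, since otherwise $f\equiv0$ and the claims are trivial.

The representation $f=\sup_y(-g_y)$, with $\|y-\widehat x\|_\infty\le1$, shows that $f$ is $1$-Lipschitz in $\ell_1$. Put $\delta=\theta-\widehat\theta$. Then $\mu\le\mathbb E\|\delta\|_1\le d$. Each $\delta_i$ lies in an interval of length at most one, so $\kappa\ge1$ and $\operatorname{Var}\delta_i\le\frac14$. Set $\gamma=\mu/(2\kappa d)\le\frac12$.

Fix a competitor $x$. We construct a random point of $\Theta$ that always satisfies $g_x\ge0$ and has expected nominal regret at least $\mu+\Gamma$.

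*Step 1: dilation.* Let $Y=(1+\gamma)\delta$. Since $f$ is convex and $f(\widehat\theta)=0$,
$$\mathbb Ef(\widehat\theta+Y)\ge(1+\gamma)\mu.\tag{10}$$

*Step 2: return to the box.* Let $Y_i'$ be the projection of $Y_i$ onto $[-a_i,b_i]$. The variable $Y_i$ has density at most $\kappa$, and it overshoots the two endpoints by at most $\gamma a_i$ and $\gamma b_i$. Hence
$$\mathbb E\|Y-Y'\|_1\le\sum_i\frac{\kappa\gamma^2(a_i^2+b_i^2)}2\le\frac{\kappa\gamma^2d}{2}.\tag{11}$$

*Step 3: enter the halfspace.* Let $v=\widehat x-x$. Order the coordinates so that $|v_1|\ge\dots\ge|v_d|$, set $v_{d+1}=0$, and choose signs $\sigma_i\in\{\pm1\}$ with $v_i=\sigma_i|v_i|$. Put $\xi_i=\sigma_iY_i'$ and $S_0=0$, and define
$$u_j=(-S_{j-1}-\xi_j)_+,\qquad S_j=S_{j-1}+\xi_j+u_j,\qquad W_j=\sigma_j(\xi_j+u_j).$$
Every $S_j$ is nonnegative, so $0\le u_j\le(-\xi_j)_+$. Thus $W_j$ lies between $0$ and $Y'_j$, and $\widehat\theta+W\in\Theta$. Summation by parts gives
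$$g_x(\widehat\theta+W)\ge\langle W,v\rangle=\sum_j|v_j|(S_j-S_{j-1})=\sum_j\big(|v_j|-|v_{j+1}|\big)S_j\ge0.\tag{12}$$

If $j$ is the last index with $u_j>0$, then $S_j=0$ and $\sum_iu_i=-\sum_{i\le j}\xi_i$. Whether or not such an index exists,
$$\|W-Y'\|_1=\sum_iu_i\le\max_j\Big|\sum_{i\le j}\sigma_iY_i\Big|+\|Y-Y'\|_1 .$$
The ordering and signs are deterministic, so the centered partial sums of $\sigma_iY_i$ form a martingale. Its final variance is at most $(1+\gamma)^2d/4$. By Doob's $L^2$ inequality, its expected maximal absolute value is at most $(1+\gamma)\sqrt d$. The means contribute at most $(1+\gamma)\beta$. With (11), we obtain
$$\mathbb E\|W-Y\|_1\le\kappa\gamma^2d+\tfrac32(\sqrt d+\beta).\tag{13}$$

*Step 4: conclusion.* By (10), (12), (13) and the Lipschitz bound, every $\varepsilon>0$ satisfies
$$h_x(\varepsilon)\ge\mathbb Ef(\widehat\theta+W)\ge(1+\gamma)\mu-\kappa\gamma^2d-\tfrac32(\sqrt d+\beta)=\mu+\Gamma .$$
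This proves (7). Changing one coordinate within the box changes $f$ by at most one. McDiarmid's (1989) inequality therefore gives $\mathbb P\{f(\theta)\ge\mu+t\}\le\exp(-2t^2/d)$ for $t\ge0$, which yields the tail bound. □

**Proof of Corollary 2.** The event $\eta_\alpha\ge\tau$ requires at least $n+1-k$ calibration regrets to be at least $\tau$. Since $n+1-k=\lfloor(n+1)\alpha\rfloor\ge1$, this number is at least $(n+1)\alpha/2$. Markov's inequality bounds the probability of the event by $(2/\alpha)\exp(-2\Gamma_+^2/d)$. If $0<\eta_\alpha<\tau=\tau_0$, Theorem 1 gives unique optimality. If $\eta_\alpha=0$, the nominal decision has zero worst-case regret. □

**Proof of Theorem 6.** Write $d=2m$, $c=2^{7/4}a$ and $K=\lfloor cm^{3/4}\rfloor$, with $m$ large enough that $1\le K\le m$. Let
$$\mathcal X=\Big\{y\in[0,1]^m:\sum_iy_i\le K\Big\}\times\{t\mathbf 1_m:0\le t\le1\},\qquad\Psi=I_{\mathcal X},\qquad\widehat\theta=-\mathbf 1_d/d .$$
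The unique nominal optimizer is $\widehat x=0$. Splitting $\theta=(\theta',\theta'')$ into two blocks gives
$$f(\theta)=T(\theta')+\Big(\sum_i\theta_i''\Big)_+,$$
where $T$ is the sum of the $K$ largest positive parts. On $\Theta$ we have $T\le K/2$. The competitor $x=(0,\mathbf 1_m)$ has $g_x=-\sum_i\theta''_i$, so $h_x(\varepsilon)\le K/2+\varepsilon$. Hence
$$\tau\le K/2.\tag{14}$$

Let $\delta=\theta-\widehat\theta$. The Lipschitz bound gives $|f(\theta)-f(\delta)|\le1$. Let $U_{(1)}\le\dots\le U_{(m)}$ be the order statistics of the standard uniform variables $\frac12-\delta_i'$, and put $V=\sum_{j\le K}U_{(j)}$. Then
$$K/2-V\le T(\delta')\le K/2 .$$
Both $\mathbb EV=K(K+1)/(2(m+1))$ and $\mathbb E(\sum_i\delta_i'')_+$ are $O(\sqrt m)$. Thus $\mu=K/2+O(\sqrt m)$, and $\mu/d^{3/4}\to c/2^{7/4}=a$.

The vector $(U_{(j)})_j$ has the law of $(E_j/E_{m+1})_j$, where $E_j$ is the $j$th partial sum of independent unit exponentials. Since $E_j/j\to1$ almost surely, $V/\sqrt m\to c^2/2$ in probability. By the central limit theorem, $m^{-1/2}\sum_i\delta_i''$ converges in law to $\mathcal N(0,1/12)$. Using (14),
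$$\mathbb P\{f(\theta)>\tau\}\ge\mathbb P\Big\{\sum_i\delta_i''>V+1\Big\}\longrightarrow1-\Phi(\sqrt3\,c^2)=1-\Phi(8\sqrt6\,a^2).$$
This proves (8).

Given $\alpha<1/2$, choose $a$ small enough that this limit exceeds $\alpha$. For large $d$ we then have $\mathbb P\{f\le\tau\}<1-\alpha$, so the population quantile lies in $(\tau,M]$. Theorem 1 gives a strict improvement. □
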